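\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact mixing rates for fractional iterated Ornstein-Uhlenbeck processes with $H\neq 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A fractional iterated Ornstein-Uhlenbeck process of order $p\geq2$ is known to have summable covariances. We determine the dependence between its whole past and its whole distant future, for every Hurst parameter $H\neq1/2$ and all positive rates $\lambda_1,\dots,\lambda_p$. Suppose that $p\geq2$ or $H<1/2$, and that the process is sampled with step $\Delta$. We approximate the sequence of all canonical correlations at lag $t$ by the spectrum of an explicit operator, with relative error $O(1/t)$ in $\ell^1$, uniformly over bounded $\Delta$. For fixed $\Delta$ this gives the exact asymptotics of the mutual information and of the $\rho$-, $\alpha$- and $\beta$-mixing coefficients. The three coefficients have order $t^{-(2p-1-2H)}$. As $\Delta\to0$, their decay to zero is delayed to lags of order $\Delta^{-(1+2H)/(2p-1-2H)}$. In continuous time, for every $p\geq 1$, the maximal correlation equals $|\cos\pi H|$ from a finite lag on. This lag is comparable to $\sum_j1/\lambda_j$, with constants depending only on $H$.
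\end{abstract}

AMS: 60G10, 60G22, 62M10, 47B35

\section{Introduction}

All the processes in this paper are built from the following noise.

\begin{definition}
Let $H\in(0,1)$. Fractional Brownian motion $\{B_H(t)\}_{t\in\R}$ is the continuous centered Gaussian process such that $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$.
\end{definition}

For $\lambda>0$, consider the operator
\[
T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)=y(t)-\lambda\int_0^\infty e^{-\lambda s}y(t-s)\,ds .
\]
Applied once to $\sigma B_H$, it gives the fractional Ornstein-Uhlenbeck process, whose covariance has order $t^{2H-2}$ if $H\neq1/2$ (Cheridito et al, 2003). Compositions of these operators were studied in (Arratia et al, 2016). Kalemkerian (2017) introduced the process $X=T_{\lambda_1}\cdots T_{\lambda_p}(\sigma B_H)$, called FOU$(p)$. His main theorem, proved for $H>1/2$, identifies the spectral density, which is
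\begin{equation}\label{f}
f(x)=\frac{c\,|x|^{\nu}}{\prod_{j=1}^p(\lambda_j^2+x^2)},\qquad \nu=2p-1-2H,
\end{equation}
for a constant $c>0$. He concludes that $X$ has short memory when $p\geq2$, in the sense that $\sum_n|\E X_0X_n|<\infty$. The result appeared in (Kalemkerian \& Le\'on, 2019) and was extended to $H<1/2$ in (Kalemkerian, 2020).

A covariance compares two single values of the process. Here we replace them by arbitrary functions of the whole past and of the whole future, and we replace summability by exact asymptotics. Let $\rho_\Delta(t)$ be the maximal correlation between past and future at lag $t$, when $X$ is observed with step $\Delta$. The value $\Delta=0$ stands for continuous observation. For $H\neq1/2$ and $\nu>0$, our main result (Theorem \ref{main}) implies that
\[
\rho_\Delta(t)=|\cos\pi H|\;\mu_1(t/\tau_\Delta)\,\bigl(1+O(1/t)\bigr),\qquad t\to\infty,
\]
uniformly over bounded $\Delta>0$. The function $\mu_1$ depends only on $\nu$ and decreases from $1$ to $0$. The scale $\tau_\Delta$ is explicit and has order $\Delta^{-(1+2H)/\nu}$. The theorem covers all the canonical correlations at once, so it also gives the other usual mixing coefficients and the mutual information. In continuous time we prove that $\rho_0(t)$ is exactly $|\cos\pi H|$ after a finite lag, for every $p$ and $H\neq1/2$, and we locate this lag up to constants depending only on $H$ (Theorem \ref{cont}). One consequence is a stronger form of the short memory theorem: for $H\neq1/2$ and $\Delta>0$, the maximal correlations are summable if and only if $p\geq2$.

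Some qualitative parts of this picture follow from general theory. For fixed $\Delta>0$ and $\nu>0$, mixing and an upper bound for its rate can be obtained from the positivity and smoothness of the sampled spectral density (Kolmogorov \& Rozanov, 1960; Ibragimov \& Rozanov, 1978, Ch.~V). A spectral zero whose order is not an even integer is a classical obstruction to mixing (Ibragimov \& Rozanov, 1978, Chs.~V and VI). The description of past and future by a Hankel operator is standard (Peller, 2003), and the lower bound $|\cos\pi H|$ reflects the essential spectrum produced by a jump of the symbol (Power, 1978). For fractional Brownian motion itself, Norros \& Saksman (2009) found the asymptotics of the angle and of the information between short separated intervals. We also use the logarithmic change of variable for positive Hankel operators (Widom, 1966), and asymptotics for truncated convolution operators that go back to (Kac, 1954) and (de Bruijn \& Wilf, 1962). To our knowledge, the exact constants for FOU$(p)$, the approximation that is uniform in $\Delta$, and the equality at finite lags are new, even for $p=1$.

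Section 2 defines the coefficients and states the theorems. Section 3 applies them to series observed with a fixed step or a small step. The proofs are in Section 4, and Section 5 concludes.

\section{Definitions and properties}

\begin{definition}
Let $p\geq1$, $H\in(0,1)$ and $\sigma,\lambda_1,\dots,\lambda_p>0$, where the rates $\lambda_j$ may be repeated. The FOU$(p)$ process with these parameters is $X_t=T_{\lambda_1}\cdots T_{\lambda_p}(\sigma B_H)(t)$.
\end{definition}

\begin{notation}
Throughout the paper,
\[
\nu=2p-1-2H,\qquad \kappa=|\cos\pi H|,\qquad S=\sum_{j=1}^p\frac1{\lambda_j}.
\]
We put $\T_\Delta=\Delta\mathbb Z$ for $\Delta>0$ and $\T_0=\R$. A lag is a positive element of $\T_\Delta$.
\end{notation}

Note that $\nu>0$ if and only if $p\geq2$ or $H<1/2$, and that $\nu>1$ if and only if $p\geq2$.

\begin{remark}
We have $\E X_0X_t=\int_\R e^{itx}f(x)dx$ for all $H\in(0,1)$, with $f$ as in \eqref{f} and $c=\sigma^2\Gamma(2H+1)\sin(\pi H)/(2\pi)$. Indeed, $\sigma B_H(t)=\int(e^{itx}-1)(ix)^{-1}dZ(x)$, where $Z$ has orthogonal increments with $\E|dZ(x)|^2=c|x|^{1-2H}dx$. The operator $T_\lambda$ annihilates constants and multiplies $e^{itx}$ by $ix/(\lambda+ix)$. None of our results depends on $c$.
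\end{remark}

\begin{definition}
For $\Delta\geq0$ and a lag $t$, let $\mathcal P$ and $\mathcal F$ be the $\sigma$-fields generated by $\{X_s:s\in\T_\Delta,\ s\leq0\}$ and $\{X_s:s\in\T_\Delta,\ s\geq t\}$. Put
\begin{align*}
\rho_\Delta(t)&=\sup\{\operatorname{Corr}(F,G):F\in L^2(\mathcal P),\ G\in L^2(\mathcal F)\},\\
\alpha_\Delta(t)&=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal P,\ B\in\mathcal F\}.
\end{align*}
Let $\beta_\Delta(t)\in[0,1]$ be the total variation distance between the joint law of the two families and the product of their laws. Let $I_\Delta(t)$ be their mutual information.
\end{definition}

The four coefficients are nonincreasing in $t$, and $\rho_\Delta(t)\leq\rho_0(t)$.

For a sequence $r=(r_n)_{n\geq1}$ in $[0,1)$, let $P_r$ be the product of the standard bivariate normal laws with correlations $r_n$, and put
\[
\beta[r]=\sup_A|P_r(A)-P_0(A)|,\qquad I[r]=-\frac12\sum_n\log(1-r_n^2).
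\]
Let $R_t$ be the orthogonal projection from the closed linear span of the past to the closed linear span of the future. We use the following classical facts (Kolmogorov \& Rozanov, 1960; Ibragimov \& Rozanov, 1978, Ch.~IV).
\begin{itemize}
\item $\rho_\Delta(t)=\|R_t\|$.
\item If $R_t$ is compact, its singular values in decreasing order form the sequence $r^\Delta(t)$ of \emph{canonical correlations}. If also $\|R_t\|<1$, then $\beta_\Delta(t)=\beta[r^\Delta(t)]$ and $I_\Delta(t)=I[r^\Delta(t)]$.
\item If $R_t$ is not Hilbert-Schmidt, the joint law and the product law are mutually singular. Then $\beta_\Delta(t)=1$ and $I_\Delta(t)=\infty$.
\end{itemize}
The coefficient $\alpha$ needs no separate study, because of the following direct consequence of the noise stability inequality of Borell (1985).

\begin{proposition}\label{alpha}
For every $\Delta\geq0$ and every lag $t$, we have $\alpha_\Delta(t)=\frac1{2\pi}\arcsin\rho_\Delta(t)$.
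\end{proposition}

Sampling replaces $f$ by the periodic function
\[
g_\Delta(x)=\sum_{n\in\mathbb Z}f(x+2\pi n/\Delta),\qquad \Delta>0.
\]
We put $g_0=f$. If $\nu>0$ and $\Delta>0$, then $f(0)=0<g_\Delta(0)$, and we define
\begin{equation}\label{tau}
\tau_\Delta=\Bigl(\frac{c}{g_\Delta(0)\prod_j\lambda_j^2}\Bigr)^{1/\nu}.
\end{equation}
Thus $1/\tau_\Delta$ is the frequency at which the leading term of $f$ at the origin equals $g_\Delta(0)$. Since $x^{1+2H}f(x)$ increases to $c$ as $x\to\infty$,
\begin{equation}\label{tauas}
\tau_\Delta\sim\Bigl(2\zeta(1+2H)\prod_j\lambda_j^2\Bigr)^{-1/\nu}\Bigl(\frac{2\pi}\Delta\Bigr)^{(1+2H)/\nu},\qquad\Delta\to0,
\end{equation}
where $\zeta$ is the Riemann zeta function.

We now define the limit objects, which depend only on $\nu>0$. Let
\begin{equation}\label{V}
V(u)=\exp\Bigl(-\frac1\pi\int_\R\frac{u\log(1+|x|^{-\nu})}{u^2+x^2}\,dx\Bigr),\qquad u>0 .
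\end{equation}
For $s>0$, consider the operators on $L^2(0,\infty)$ with kernels
\begin{equation}\label{kernels}
\frac1\pi\int_0^\infty e^{-u(s+x+y)}V(u)\,du\qquad\text{and}\qquad\frac1{(1+x+y)^{\nu+1}} .
\end{equation}
Both are positive and of trace class. We denote their eigenvalues, in decreasing order, by $\mu(s)=(\mu_n(s))_{n\geq1}$ and $\theta=(\theta_n)_{n\geq1}$ respectively.

\begin{proposition}\label{profile}
Let $\nu>0$.
\begin{enumerate}
\item The function $\mu_1$ is continuous and strictly decreasing, and $\mu_1(0+)=1$.
\item $s^\nu\mu(s)\to\pi^{-1}\Gamma(\nu+1)\,\theta$ in $\ell^1$ as $s\to\infty$.
\item $\sum_n\theta_n^2=\frac1{2\nu(2\nu+1)}$ and $\frac1{2\nu+1}\leq\theta_1\leq\frac1{\sqrt{2\nu(2\nu+1)}}$.
\item $I[\kappa\mu(s)]=\frac{(2H-1)^2}8\log(1/s)+O(1)$ for $0<s\leq1$.
\end{enumerate}
\end{proposition}

By properties 1 and 2, $\mu_1(s)$ lies between two positive multiples of $\min(1,s^{-\nu})$. We can now state the main theorem.

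\begin{theorem}\label{main}
Let $H\neq1/2$, $\nu>0$ and $\Delta_0>0$. There are constants $C$ and $t_0$, depending only on $H,p,\lambda_1,\dots,\lambda_p$ and $\Delta_0$, such that for all $0<\Delta\leq\Delta_0$ and all lags $t\geq t_0$, the operator $R_t$ is of trace class and
\begin{equation}\label{l1}
\sum_{n\geq1}\bigl|r_n^\Delta(t)-\kappa\,\mu_n(t/\tau_\Delta)\bigr|\leq\frac Ct\,\mu_1(t/\tau_\Delta).
\end{equation}
Moreover, uniformly in this range, each of the ratios
\[
\frac{\rho_\Delta(t)}{\kappa\mu_1(t/\tau_\Delta)},\qquad
\frac{\beta_\Delta(t)}{\beta[\kappa\mu(t/\tau_\Delta)]},\qquad
\frac{I_\Delta(t)}{I[\kappa\mu(t/\tau_\Delta)]}
\]
is $1+O(1/t)$.
\end{theorem}

The rates and the step enter the leading terms only through the number $\tau_\Delta$, and no relation between $t$ and $\tau_\Delta$ is assumed.

The next theorem treats the remaining cases with $H\neq1/2$, which are continuous observation and $\nu<0$.

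\begin{theorem}\label{cont}
Let $H\neq1/2$ and $p\geq1$. There is a number $t_*$, satisfying
\begin{equation}\label{tstar}
\Bigl(\frac{H(1-\kappa)}8\Bigr)^{1/(2H)}S\;\leq\; t_*\;\leq\;\Bigl(18+2\log\frac1\kappa\Bigr)S,
\end{equation}
such that $\rho_0(t)>\kappa$ for $0<t<t_*$, while
\begin{equation}\label{frozen}
\rho_0(t)=|\cos\pi H|,\qquad\alpha_0(t)=\frac{|2H-1|}4\qquad\text{for all }t\geq t_* .
\end{equation}
Also $\beta_0(t)=1$ and $I_0(t)=\infty$ for all $t>0$.

If $p=1$ and $H>1/2$, then for every $\Delta>0$ the identities \eqref{frozen} hold for $\rho_\Delta$ and $\alpha_\Delta$ at all lags $t\geq t_*$, and $\beta_\Delta=1$, $I_\Delta=\infty$ at all lags.
\end{theorem}

The last theorem describes how the sampled coefficients approach the continuous ones.

\begin{theorem}\label{plateau}
Under the hypotheses of Theorem \ref{main}, the constant $t_0$ can be chosen so that the following holds. Put $L=\log(\tau_\Delta/t)$. Uniformly over $0<\Delta\leq\Delta_0$ and lags $t_0\leq t\leq\tau_\Delta$,
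\[
I_\Delta(t)=\frac{(2H-1)^2}8\,L+O(1),
\]
and
\[
\rho_\Delta(t)=\kappa\Bigl(1-\frac{\pi^4+o(1)}{2L^2}\Bigr)\qquad\text{as }L\to\infty .
\]
\end{theorem}

\begin{remark}
If $H=1/2$, then $f$ is rational and the coefficients are known to decay exponentially. This also follows from Lemma \ref{rep} below, because $\kappa=0$.
\end{remark}

\section{Applications to sampled series}

\subsection{Observation with a fixed step}

\begin{corollary}\label{fixed}
Let $H\neq1/2$ and fix $\Delta>0$. If $\nu>0$, put $a_\Delta=\pi^{-1}\kappa\,\Gamma(\nu+1)\tau_\Delta^\nu$. Then, as the lag $t$ tends to infinity,
\begin{align*}
\rho_\Delta(t)&\sim a_\Delta\theta_1\,t^{-\nu},&
\beta_\Delta(t)&\sim\frac{a_\Delta}2\,\E\Bigl|\sum_n\theta_n\xi_n\eta_n\Bigr|\;t^{-\nu},\\
\alpha_\Delta(t)&\sim\frac{a_\Delta\theta_1}{2\pi}\,t^{-\nu},&
I_\Delta(t)&\sim\frac{a_\Delta^2}{4\nu(2\nu+1)}\,t^{-2\nu},
\end{align*}
where the $\xi_n,\eta_n$ are independent standard normal variables.

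For any $p\geq1$, each of the series $\sum_n\rho_\Delta(n\Delta)$, $\sum_n\alpha_\Delta(n\Delta)$ and $\sum_n\beta_\Delta(n\Delta)$ converges if and only if $p\geq2$.
\end{corollary}

Since $|\E X_0X_t|\leq\rho_\Delta(t)\,\E X_0^2$, the corollary contains the short memory property of (Kalemkerian, 2017). It also separates two cases that summability of covariances does not distinguish. For $p=1$ and $H<1/2$ the covariances are summable, as they are for $p\geq2$, but the maximal correlations are not.

\subsection{Observation with a small step}

For $\nu>0$ and $\varepsilon>0$, let $t_\Delta(\varepsilon)$ be the first lag at which $\rho_\Delta\leq\varepsilon$. It is the gap that must be left between two arbitrarily long blocks of observations so that all statistics of the two blocks have correlation at most $\varepsilon$.

\begin{corollary}\label{small}
Let $H\neq1/2$ and $\nu>0$. If $\varepsilon\geq\kappa$, then $t_\Delta(\varepsilon)\leq t_*+\Delta$ for all $\Delta>0$. If $0<\varepsilon<\kappa$, then
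\[
t_\Delta(\varepsilon)\sim\mu_1^{-1}(\varepsilon/\kappa)\,\tau_\Delta,\qquad\Delta\to0,
\]
where $\mu_1^{-1}$ is the inverse function. This has exact order $\Delta^{-(1+2H)/(2p-1-2H)}$.
\end{corollary}

For example, let $p=2$ and $H=3/4$. Every sampled series has $\alpha_\Delta(t)$ of order $t^{-3/2}$, whereas $\alpha_0(t)=1/8$ for all large $t$. As $\Delta\to0$, a bounded gap suffices to bring the maximal correlation down to $1/\sqrt2$. Any smaller level requires a gap of order $\Delta^{-5/3}$.

\section{Proofs}

The letter $C$ denotes positive constants that depend at most on $H,p,\lambda_1,\dots,\lambda_p$ and $\Delta_0$. We write $\|\cdot\|_1$ for the trace norm of an operator and for the $\ell^1$ norm of a sequence. The essential norm of an operator is its distance to the compact operators. If $\sv(A)$ is the decreasing sequence of singular values of a trace class operator $A$, then
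\begin{equation}\label{mirsky}
\|\sv(A)-\sv(A')\|_1\leq\|A-A'\|_1 .
\end{equation}
This is proved for matrices in (Mirsky, 1960) and extends by finite rank approximation.

For positive operators we write $A\simeq A'$ if they are unitarily equivalent after removing their null spaces. They then have the same norm, essential norm and nonzero eigenvalues. Recall that $J^*J\simeq JJ^*$ for every bounded operator $J$.

\begin{proof}[Proof of Proposition \ref{alpha}]
Write $\rho=\rho_\Delta(t)$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$. If $(\xi,\eta)$ has this density, then
\begin{equation}\label{quadrant}
\operatorname{Cov}(1_{\xi\leq a},1_{\eta\leq a'})=\int_0^r\phi_v(a,a')\,dv\leq\frac{\arcsin r}{2\pi},\qquad 0\leq r<1,
\end{equation}
with equality for $a=a'=0$. Taking linear variables with correlation close to $\rho$ gives the lower bound for $\alpha_\Delta(t)$.

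The upper bound is trivial if $\rho\in\{0,1\}$, so let $0<\rho<1$. By approximation, it suffices to consider events that depend on finitely many observations. In canonical coordinates, after adding independent variables if necessary, they are $\{\xi\in A\}$ and $\{\eta\in B\}$. Here $\xi,\eta$ are standard normal vectors of the same dimension, with $\E\xi_i\eta_j=r_i\delta_{ij}$ and $0\leq r_i\leq\rho$. We can realize this law as
\[
\eta_i=(r_i/\rho)\eta_i'+(1-r_i^2/\rho^2)^{1/2}\eta_i'',
\]
where $\eta',\eta''$ are standard normal vectors, $(\xi,\eta')$ is Gaussian with $\E\xi_i\eta'_j=\rho\delta_{ij}$, and $\eta''$ is independent of $(\xi,\eta')$.

Borell's theorem states that, among sets $A,B'$ of given Gaussian measures, $P(\xi\in A,\eta'\in B')$ is maximized by parallel half-spaces (Borell, 1985; Mossel \& Neeman, 2015). Condition on $\eta''$ and apply this theorem and \eqref{quadrant}. We get $\operatorname{Cov}(1_{\xi\in A},1_{\eta\in B})\leq(\arcsin\rho)/(2\pi)$. Replacing $B$ by its complement bounds the absolute value.
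\end{proof}

\begin{lemma}\label{gauss}
Let $0<d<1$, and let $r,r'\in\ell^1$ be nonincreasing sequences in $[0,d]$. There is a constant $C_d$, depending only on $d$, such that
\[
|\beta[r]-\beta[r']|\leq C_d\|r-r'\|_1,\qquad|I[r]-I[r']|\leq C_d\max(r_1,r_1')\|r-r'\|_1 .
\]
Also $\beta[r]\geq r_1/(2\pi)$, $I[r]\geq r_1^2/2$, and $\beta[\varepsilon r]/\varepsilon\to\frac12\E|\sum_nr_n\xi_n\eta_n|$ as $\varepsilon\downarrow0$, where the $\xi_n,\eta_n$ are independent standard normal variables.
\end{lemma}

\begin{proof}
The map $v\mapsto\phi_v$ is continuously differentiable from $[0,d]$ to $L^1(\R^2)$, and total variation distance is subadditive over products. This gives the first inequality. The second follows from the mean value theorem. The lower bound for $\beta$ is the equality case of \eqref{quadrant}, and the one for $I$ is immediate.

The derivative of $\phi_v(x,y)$ at $v=0$ is $xy\,\phi_0(x,y)$. This proves the limit for finitely supported $r$. Truncating $r$ after $N$ terms changes both $\beta[\varepsilon r]/\varepsilon$ and the proposed limit by at most a constant times $\sum_{n>N}r_n$, so the limit holds in general.
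\end{proof}

Let $\mathcal L$ be the Laplace transform. For a bounded real function $w$ on $(0,\infty)$, define an operator $\K[w]$ on $L^2(0,\infty)$ by
\[
\langle\K[w]\varphi,\psi\rangle=\frac1\pi\int_0^\infty w(u)\,\mathcal L\varphi(u)\,\mathcal L\psi(u)\,du .
\]
The operator $\K[1]$ has kernel $1/(\pi(x+y))$, and its norm is $1$ by Hilbert's inequality. The map $w\mapsto\K[w]$ is linear and preserves order, so $\|\K[w]\|\leq\sup|w|$. A dilation of $L^2(0,\infty)$ shows that $\K[w(a\,\cdot)]$ is unitarily equivalent to $\K[w]$ for every $a>0$. Since $\K[w]$ is an integral of rank one operators,
\begin{equation}\label{trace}
\|\K[w]\|_1\leq\frac1{2\pi}\int_0^\infty|w(u)|\,\frac{du}u .
\end{equation}
Finally, if $w\geq0$, then $\K[w]=J^*J$ with $J=\sqrt{w/\pi}\,\mathcal L$. Therefore
\begin{equation}\label{dual}
\K[w]\simeq\text{the operator with kernel }\frac{\sqrt{w(u)w(v)}}{\pi(u+v)} .
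\end{equation}

Parts 2 and 3 of the next lemma are of the classical type mentioned in the introduction. We include short proofs.

\begin{lemma}\label{carleman}
\begin{enumerate}
\item If $w(0+)=1$, the essential norm of $\K[w]$ is at least $1$.
\item Let $\chi$ be the indicator of $[a,ae^L]$, where $a>0$. Then $\|\K[\chi]\|=1-(\pi^4+o(1))/(2L^2)$ as $L\to\infty$.
\item For the same $\chi$ and all $L\geq0$, $I[\kappa\sv(\K[\chi])]=\frac{(2H-1)^2}8L+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\|\varphi\|=1$. The unit vectors $\varphi_a(x)=\sqrt a\,\varphi(ax)$ tend weakly to zero as $a\to0$. By dominated convergence,
\[
\langle\K[w]\varphi_a,\varphi_a\rangle=\langle\K[w(a\,\cdot)]\varphi,\varphi\rangle\to\langle\K[1]\varphi,\varphi\rangle .
\]
Take the supremum over $\varphi$.

2. Substitute $u=e^x$ in \eqref{dual} and translate. We obtain $\K[\chi]\simeq G$, where $G$ acts on $L^2(-L/2,L/2)$ with kernel $q(x-y)$ and $q(x)=1/(2\pi\cosh(x/2))$. The function $q$ is a probability density with characteristic function $1/\cosh\pi\omega$. So $\psi(x)=\cos\omega x$ satisfies
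\[
G\psi(x)=\frac{\psi(x)}{\cosh\pi\omega}-\int_{|y|>L/2}q(x-y)\psi(y)\,dy,\qquad|x|\leq L/2 .
\]
Let $L\geq 1$, and first take $\omega=\pi/(L+2\sqrt L)$. Then $\psi(y)\geq0$ for $|y|\leq L/2+\sqrt L$, and $\psi(x)\geq1/(C\sqrt L)$ for $|x|\leq L/2$. Schur's test gives
\[
\|G\|\leq1/\cosh\pi\omega+C\sqrt L\,e^{-\sqrt L/2}.
\]
Next take $\omega=\pi/L$. Then $\psi(y)\leq0$ for $L/2\leq|y|\leq3L/2$, and the Rayleigh quotient of $\psi$ gives
\[
\|G\|\geq1/\cosh\pi\omega-Ce^{-L/2}.
\]
In both cases $1/\cosh\pi\omega=1-(\pi^4+o(1))/(2L^2)$.

3. For $n\geq2$,
\[
\tr G^n=\int_{\R^{n-1}}(L-D(y))_+\,q(y_1)\cdots q(y_{n-1})\,q(y_1+\dots+y_{n-1})\,dy,
\]
where $D(y)\leq\sum_j|y_j|$ is the diameter of the set $\{0,y_1,y_1+y_2,\dots\}$ of partial sums. As $q$ is bounded and has a finite first moment, $|\tr G^n-Lq^{*n}(0)|\leq Cn$. Since $\kappa<1$, Fourier inversion yields
\[
I[\kappa\sv(G)]=\sum_{n\geq1}\frac{\kappa^{2n}}{2n}\tr G^{2n}
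=\frac L{4\pi}\int_\R-\log\Bigl(1-\frac{\kappa^2}{\cosh^2\pi\omega}\Bigr)d\omega+O(1).
\]
Write $\kappa=\sin\vartheta$, with $\vartheta=\pi|H-1/2|$. The last integral vanishes at $\vartheta=0$, and its derivative in $\vartheta$ is
\[
\int_\R\frac{2\sin2\vartheta}{\cosh2\pi\omega+\cos2\vartheta}\,d\omega=\frac{4\vartheta}\pi .
\]
Hence the integral is $2\vartheta^2/\pi$, and the coefficient of $L$ is $(2H-1)^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
If $Y$ is a standard Cauchy variable, then $-\log V(u)=\E\log(1+|uY|^{-\nu})$. So $V$ increases to $1$, and $x\mapsto\log V(e^x)$ is $\nu$-Lipschitz. Since $Y$ and $1/Y$ have the same law and $\E\log|Y|=0$, we have $V(u)=u^\nu V(1/u)$. Put $\delta=\min(\nu,1/2)$. Then $\log(1+v)\leq Cv^{\delta/\nu}$ for $v>0$, and $\E|Y|^{-\delta}<\infty$. These facts give
\begin{equation}\label{Vb}
V(u)\leq\min(1,u^\nu),\qquad\lim_{u\to0}u^{-\nu}V(u)=1,\qquad1-V(u)\leq Cu^{-\delta}.
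\end{equation}
The operators with the kernels \eqref{kernels} are $\K[e^{-su}V(u)]$ and $\pi\Gamma(\nu+1)^{-1}\K[u^\nu e^{-u}]$. They are positive, and of trace class by \eqref{trace}.

1. Continuity follows from \eqref{trace} and dominated convergence. If $\varphi\neq0$, then $\langle\K[e^{-su}V(u)]\varphi,\varphi\rangle$ is positive and strictly decreasing in $s$. Applying this to a top eigenvector at the larger of two values of $s$ shows that $\mu_1$ is strictly decreasing. By dilation, $\mu_1(s)=\|\K[e^{-\sqrt su}V(u/\sqrt s)]\|$. These weights lie in $[0,1]$ and tend to $1$ as $s\to0$, so the operators tend weakly to $\K[1]$. Hence $\mu_1(0+)=1$.

2. By dilation, $s^\nu\mu(s)=\sv(\K[s^\nu e^{-u}V(u/s)])$. By \eqref{Vb}, these weights are bounded by $u^\nu e^{-u}$ and converge to it as $s\to\infty$. Apply \eqref{trace} and \eqref{mirsky}.

3. We have
\[
\sum_n\theta_n=\int_0^\infty\frac{dx}{(1+2x)^{\nu+1}}=\frac1{2\nu},\qquad
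\sum_n\theta_n^2=\int_0^\infty\frac{x\,dx}{(1+x)^{2\nu+2}}=\frac1{2\nu(2\nu+1)},
\]
and $\theta_1^2\leq\sum_n\theta_n^2\leq\theta_1\sum_n\theta_n$.

4. Let $\chi$ be the indicator of $[1,1/s]$. By \eqref{Vb},
\[
\int_0^\infty|e^{-su}V(u)-\chi(u)|\frac{du}u\leq\int_0^1u^{\nu}\frac{du}u+\int_1^{1/s}(su+Cu^{-\delta})\frac{du}u+\int_{1/s}^\infty e^{-su}\frac{du}u\leq C .
\]
By \eqref{trace}, \eqref{mirsky} and Lemma \ref{gauss}, $I[\kappa\mu(s)]=I[\kappa\sv(\K[\chi])]+O(1)$. Now use part 3 of Lemma \ref{carleman}.
\end{proof}

We next represent $R_t$ as an integral operator. In this part $H$, $p$ and $\Delta\geq0$ are arbitrary.

Let $d_\Delta x$ be $\Delta$ times the counting measure on $\T_\Delta\cap[0,\infty)$, or Lebesgue measure on $[0,\infty)$ if $\Delta=0$. Let $\mathcal E$ be the real $L^2$ space of this measure. For $\varphi\in\mathcal E$ and $z$ in the upper half-plane, put $\widehat\varphi(z)=\int e^{izx}\varphi(x)\,d_\Delta x$. The Cauchy-Schwarz inequality, the bound $v/(1-e^{-v})\leq1+v$, and Parseval's identity give
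\begin{equation}\label{eval}
|\widehat\varphi(x+iu)|^2\leq\Bigl(\frac1{2u}+\Delta\Bigr)\|\varphi\|^2,\qquad
\int_{|x|\leq\pi/\Delta}|\widehat\varphi(x)|^2dx=2\pi\|\varphi\|^2,
\end{equation}
where $\pi/0=\infty$.

Let $h_\Delta$ be the outer function in the upper half-plane which satisfies $|h_\Delta|^2=g_\Delta$ on $\R$ and is positive on the imaginary axis. With principal powers,
\[
h_0(z)=\frac{\sqrt c\,(-iz)^{\nu/2}}{\prod_j(\lambda_j-iz)} .
\]
For $\Delta>0$, the function $g_\Delta$ is even, integrable over a period, and at least $f$. So its logarithm is integrable over a period, and $h_\Delta$ is an outer $H^2$ function of the disc, with real coefficients, evaluated at $e^{i\Delta z}$. Put $U=h_0^2/h_\Delta^2$. Then
\begin{equation}\label{U}
\log|U(x+iu)|=-\frac1\pi\int_\R\frac{u}{(x-y)^2+u^2}\log\frac{g_\Delta(y)}{f(y)}\,dy\leq0 .
\end{equation}
The bound $|U|\leq1$ is what makes the estimates below uniform in $\Delta$.

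Continue $f$ from $(0,\infty)$ to the first quadrant by $f(z)=cz^\nu/\prod_j(\lambda_j^2+z^2)$. Then
\begin{equation}\label{symbol}
\frac{f(z)}{h_\Delta(z)^2}=e^{i\pi\nu/2}Q(z)U(z),\qquad Q(z)=\prod_{j=1}^p\frac{\lambda_j-iz}{\lambda_j+iz}.
\end{equation}
Put $b=\frac12\min_j\lambda_j$, and choose $\varsigma=\pm1$ so that $\varsigma\kappa=(-1)^p\cos\pi H$. Put $y(u)=(2/\Delta)\tanh(\Delta u/2)$, with $y(u)=u$ if $\Delta=0$. For real $s,t>0$ define
\[
m(s)=\frac1\pi\int_0^be^{-su}Q(iu)U(iu)\,du,
\]
and define a bounded weight $w_t\geq0$, vanishing on $[y(b),\infty)$, by
\begin{equation}\label{wt}
w_t(y(u))=e^{(\Delta-t)u}Q(iu)U(iu),\qquad0<u<b .
\end{equation}

\begin{lemma}\label{rep}
For every real $t>0$, the operator $M_t$ on $\mathcal E$ with kernel $m(t+x+x')$ is bounded and positive, and $M_t\simeq\K[w_t]$. The linear spans of the past and of the future can be identified isometrically with $\mathcal E$ so that, for every lag $t>16S$,
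\[
R_t=\varsigma\kappa M_t+E_t,
\]
where $E_t$ has a kernel of the form $e(t+x+x')$. For $s=16S+v$ with $v>0$,
\begin{equation}\label{point}
0\leq m(s)\leq\frac1{\pi v},\qquad|e(s)|\leq\frac{\sqrt2\,e^{-bv}}{\pi v}.
\end{equation}
Moreover,
\begin{equation}\label{Et}
\|E_t\|_1\leq\Bigl(\frac1{2b}+\Delta\Bigr)\frac{\sqrt2\,e^{-b(t-16S)}}{\pi(t-16S)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The operator $M_t$.} For $\Delta=0$ we have $M_t=\K[w_t]$. Let $\Delta>0$, put $W(u)=e^{-tu}Q(iu)U(iu)$, and let $J\varphi(u)=\sqrt{W(u)/\pi}\,\widehat\varphi(iu)$ for $0<u<b$. The kernel of $J^*J$ is $m(t+x+x')$. The kernel of $JJ^*$ is $\pi^{-1}\sqrt{W(u)W(v)}$ multiplied by
\[
\frac\Delta{1-e^{-\Delta(u+v)}}=e^{\Delta(u+v)/2}\,\frac{\sqrt{y'(u)y'(v)}}{y(u)+y(v)} .
\]
This identity is the addition formula for $\sinh$. The unitary change of variable $u\mapsto y(u)$ therefore turns the kernel of $JJ^*$ into the kernel in \eqref{dual} with $w=w_t$. Hence $J$ is bounded and $M_t\simeq\K[w_t]$.

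\emph{The identification.} Consider finite real combinations $\xi=\sum_ja_jX_{-s_j}$ and $\eta=\sum_ja_j'X_{t+s_j}$, with $0\leq s_j\in\T_\Delta$. Put $A(z)=\sum_ja_je^{is_jz}$ and $\widetilde A(z)=\sum_ja'_je^{is_jz}$. Define $\varphi,\psi\in\mathcal E$ by
\[
\widehat\varphi=\sqrt{2\pi}\,Ah_\Delta,\qquad\widehat\psi=\sqrt{2\pi}\,\widetilde Ah_\Delta .
\]
By \eqref{eval}, $\E\xi^2=\int_{|x|\leq\pi/\Delta}|A|^2g_\Delta\,dx=\|\varphi\|^2$, and likewise $\E\eta^2=\|\psi\|^2$. Since $h_\Delta$ is outer, these $\varphi$ and $\psi$ are dense in $\mathcal E$, by the theorems of Beurling and Lax. With these identifications,
\begin{equation}\label{boundary}
\langle R_t\varphi,\psi\rangle=\E\xi\eta=2\re\int_0^\infty e^{itx}A(x)\widetilde A(x)f(x)\,dx .
\end{equation}

\emph{The contour.} Let $\mathcal C$ be the segment from $0$ to $ib$, followed by the ray $\{ib+(1+i)v:v\geq0\}$. In the region between $(0,\infty)$ and $\mathcal C$, the function $e^{itz}A\widetilde A$ is bounded and $f$ has no poles. There $f(z)=O(|z|^{-1-2H})$ at infinity, and $f(z)=O(|z|^\nu)$ at zero, with $\nu>-1$. By Cauchy's theorem and \eqref{symbol},
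\begin{equation}\label{contour}
\langle R_t\varphi,\psi\rangle=\frac1\pi\re\Bigl(e^{i\pi\nu/2}\int_{\mathcal C}e^{itz}Q(z)U(z)\widehat\varphi(z)\widehat\psi(z)\,dz\Bigr).
\end{equation}
Since $\re(ie^{i\pi\nu/2})=(-1)^p\cos\pi H$, the segment contributes $\varsigma\kappa\langle M_t\varphi,\psi\rangle$. The ray defines $E_t$. The function $e(s)$ is given by the same integral over the ray, with $s$ in place of $t$ and without the factor $\widehat\varphi\widehat\psi$.

For $z=x+iu\in\mathcal C$ we have $|z-i\lambda_j|\geq(\lambda_j-b)/\sqrt2\geq\lambda_j/\sqrt8$. Thus
\[
\Bigl|\frac{\lambda_j-iz}{\lambda_j+iz}\Bigr|^2=1+\frac{4u\lambda_j}{|z-i\lambda_j|^2}\leq e^{32u/\lambda_j}.
\]
Together with $|U|\leq1$, this gives $|e^{isz}Q(z)U(z)|\leq e^{-(s-16S)u}$ on $\mathcal C$. On the ray $|dz|=\sqrt2\,du$, and \eqref{point} follows by integration. By \eqref{eval}, for $z$ on the ray the rank one form $\widehat\varphi(z)\widehat\psi(z)$ has trace norm at most $1/(2b)+\Delta$. This gives \eqref{Et}. Both sides of \eqref{contour} are therefore bounded forms, so the identity extends to all $\varphi,\psi\in\mathcal E$.
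\end{proof}

The next lemma compares the weight $w_t$ with
\[
w_t^*(y)=e^{-ty}V(\tau_\Delta y).
\]

\begin{lemma}\label{compare}
Let $\nu>0$ and $0<\Delta\leq\Delta_0$. Then $\tau_\Delta\geq1/C$, $y(b)\geq1/C$, and
\begin{equation}\label{UV}
|\log U(iu)-\log V(\tau_\Delta u)|\leq Cu,\qquad u>0 .
\end{equation}
For $t>0$ and $0<y<y(b)$,
\begin{equation}\label{ww}
-C(y+ty^3)\leq\log\frac{w_t(y)}{w^*_t(y)}\leq Cy .
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\Delta$, $x_n=2\pi n/\Delta$ and
\[
N(x)=g_\Delta(x)-f(x)=\sum_{n\geq1}\bigl(f(x_n+x)+f(x_n-x)\bigr).
\]
Since $f(x)\leq c|x|^{-1-2H}$, we have $g_\Delta(0)=N(0)\leq Cc\,\Delta^{1+2H}$. So $\tau\geq1/C$.

Logarithmic differentiation of \eqref{f} gives $|vf'(v)|+|v^2f''(v)|\leq Cf(v)$ for $v>0$. If $|x|\leq\pi/\Delta$, then $|x|\leq x_n/2$. Hence $f(x_n\pm x)/f(x_n)\in[1/C,C]$, and
\[
|f(x_n+x)+f(x_n-x)-2f(x_n)|\leq Cx^2x_n^{-2}f(x_n).
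\]
Summing over $n$, we find that $N(x)/N(0)$ lies in $[1/C,C]$ and differs from $1$ by at most $Cx^2$. Therefore $|\log(N(x)/N(0))|\leq Cx^2$ for $|x|\leq\pi/\Delta$. By periodicity, we also get $g_\Delta\leq Cc$ on $\R$.

Put
\[
D(x)=\log\frac{g_\Delta(x)}{f(x)}-\log(1+|\tau x|^{-\nu}).
\]
By \eqref{tau},
\[
\frac{g_\Delta(x)}{f(x)}=1+|\tau x|^{-\nu}\,\frac{N(x)}{N(0)}\prod_j\Bigl(1+\frac{x^2}{\lambda_j^2}\Bigr).
\]
The function $v\mapsto\log(1+e^v)$ is $1$-Lipschitz, so $|D(x)|\leq Cx^2$ for $0<|x|\leq\pi/\Delta_0$. For $|x|>\pi/\Delta_0$ we have $1\leq g_\Delta(x)/f(x)\leq C|x|^{1+2H}$ and $|\tau x|\geq1/C$, so $|D(x)|\leq C\log(2+|x|)$. Thus $\int_\R|D(x)|x^{-2}dx\leq C$. By \eqref{V} and \eqref{U}, the left side of \eqref{UV} is
\[
\Bigl|\frac1\pi\int_\R\frac{uD(x)}{u^2+x^2}\,dx\Bigr|\leq Cu .
\]

Finally, let $0<u\leq b$ and $y=y(u)$. Since $\Delta\leq\Delta_0$, we have $y\leq u\leq Cy$ and $u-y\leq Cy^3$. In particular $y(b)\geq1/C$. For $u<b$, \eqref{wt} gives
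\[
\log\frac{w_t(y)}{w_t^*(y)}=-t(u-y)+\Delta u+\log Q(iu)+\log\frac{U(iu)}{V(\tau u)}+\log\frac{V(\tau u)}{V(\tau y)} .
\]
The first term lies in $[-Cty^3,0]$. The next three are $O(y)$. The last lies between $0$ and $\nu\log(u/y)\leq Cy$. This proves \eqref{ww}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\tau=\tau_\Delta$. By \eqref{ww} and the inequality $|e^v-1|\leq|v|e^{\max(v,0)}$,
\[
|w_t(y)-w_t^*(y)|\leq C(y+ty^3)e^{Cy}w_t^*(y)
\]
for $0<y<y(b)$. The same bound holds for $y\geq y(b)$, because there $w_t=0$ and $y\geq1/C$. If $t_0$ is large enough, \eqref{trace} and \eqref{Vb} give, for $t\geq t_0$,
\[
\|\K[w_t]-\K[w_t^*]\|_1\leq C\int_0^\infty(1+ty^2)e^{-ty/2}\min(1,(\tau y)^\nu)\,dy\leq\frac Ct\min\bigl(1,(\tau/t)^\nu\bigr).
\]
By \eqref{Et} and $\tau\geq1/C$, we also have
\[
\|E_t\|_1\leq Ce^{-bt}\leq\frac Ct\min\bigl(1,(\tau/t)^\nu\bigr).
\]
By dilation, $\sv(\K[w_t^*])=\mu(t/\tau)$. So Lemma \ref{rep} shows that $R_t$ is of trace class, and two applications of \eqref{mirsky} give
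\[
\|r^\Delta(t)-\kappa\mu(t/\tau)\|_1\leq\|E_t\|_1+\kappa\|\K[w_t]-\K[w_t^*]\|_1 .
\]
Since $\min(1,s^{-\nu})\leq C\mu_1(s)$, this proves \eqref{l1}.

The first term of the sum in \eqref{l1} gives the assertion about $\rho_\Delta$, because $\kappa>0$. After enlarging $t_0$, both sequences are bounded by $\frac{1+\kappa}2\mu_1(t/\tau)\leq\frac{1+\kappa}2<1$. Write $\mu=\mu(t/\tau)$. Lemma \ref{gauss} yields
\begin{equation}\label{abs}
|\beta_\Delta(t)-\beta[\kappa\mu]|\leq C\mu_1/t,\qquad|I_\Delta(t)-I[\kappa\mu]|\leq C\mu_1^2/t .
\end{equation}
The same lemma gives $\beta[\kappa\mu]\geq\kappa\mu_1/(2\pi)$ and $I[\kappa\mu]\geq\kappa^2\mu_1^2/2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
\emph{The lower bound $\kappa$.} Let $\Delta=0$ and $t>16S$. Then $U=1$, so $w_t(0+)=1$. The operator $E_t$ is compact. By Lemma \ref{rep} and part 1 of Lemma \ref{carleman}, the essential norm of $R_t$ is at least $\kappa>0$. Hence $\rho_0(t)\geq\kappa$, $\beta_0(t)=1$ and $I_0(t)=\infty$. By monotonicity these statements hold for all $t>0$.

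\emph{Equality at large lags.} The kernel of $R_t$ is $k(t+x+x')$, where $k=\varsigma\kappa m+e$. Put $v_0=b^{-1}(1+\log(1/\kappa))$. The function $ve^{-bv}$ decreases for $v\geq1/b$, so $\sqrt2\,ve^{-bv}\leq\kappa v_0$ for $v>v_0$. By \eqref{point},
\[
|k(16S+v)|\leq\frac\kappa{\pi v}\Bigl(1+\frac{v_0}v\Bigr)\leq\frac\kappa{\pi(v-v_0)},\qquad v>v_0 .
\]
For $t\geq16S+v_0$ it follows that $|k(t+x+x')|\leq\kappa/(\pi(x+x'))$. Hilbert's inequality then gives $\rho_0(t)\leq\kappa$. Define $t_*=\inf\{t>0:\rho_0(t)=\kappa\}$. Since $1/b\leq2S$, we have proved the upper bound in \eqref{tstar}.

\emph{Strict inequality at small lags.} We have $|Q|=1$ on $\R$. So \eqref{boundary} and \eqref{symbol} give, by density, for every $t>0$ and $\varphi\in\mathcal E$,
\begin{equation}\label{real}
\langle R_t\varphi,\varphi\rangle=\frac1\pi\re\int_0^\infty e^{itx}e^{i\pi\nu/2}Q(x)\widehat\varphi(x)^2dx .
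\end{equation}
Consider
\[
F(z)=\bigl(1-1/Q(z)\bigr)(-iz)^{-1/2-H}.
\]
The rational function $1/Q$ is bounded by $1$ in the upper half-plane and equals $1$ at the origin. Hence $|F(z)|^2\leq C\min(|z|^{1-2H},|z|^{-1-2H})$, and $F$ belongs to the Hardy space $H^2$. It is real on the imaginary axis, so $F=\widehat\varphi$ for some $\varphi\in\mathcal E$.

For $x>0$ we have $Q(1-\overline Q)^2=-|1-Q|^2$. Also $\nu+1+2H=2p$. Therefore $e^{i\pi\nu/2}QF^2=(-1)^{p+1}|F|^2$ on $(0,\infty)$. Since $\|\varphi\|^2=\pi^{-1}\int_0^\infty|F|^2dx$, \eqref{real} gives
\[
1-\rho_0(t)\leq\frac{\int_0^\infty(1-\cos tx)|F(x)|^2dx}{\int_0^\infty|F(x)|^2dx}.
\]
As $|1-Q|\leq2$, the numerator is at most
\[
4t^{2H}\int_0^\infty\min(x^2/2,2)\,x^{-1-2H}dx\leq\frac{4t^{2H}}{H(1-H)} .
\]
For the denominator, note that $|1-Q(x)|=2|\sin\omega(x)|$, where $\omega(x)=\sum_j\arctan(x/\lambda_j)$. If $0<x\leq1/S$, then $\pi Sx/4\leq\omega(x)\leq1$, and so $|1-Q(x)|\geq Sx$. The denominator is thus at least $S^{2H}/(2-2H)$. We conclude that
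\[
\rho_0(t)\geq1-\frac8H\Bigl(\frac tS\Bigr)^{2H},
\]
which gives the lower bound in \eqref{tstar}.

By \eqref{boundary}, $\rho_0$ is a supremum of continuous functions of $t$, hence lower semicontinuous. So $\rho_0(t_*)=\kappa$. The value of $\alpha_0$ follows from Proposition \ref{alpha}, because $\arcsin\kappa=\pi|H-1/2|$.

\emph{The case $p=1$, $H>1/2$, $\Delta>0$.} Here $\nu<0$, so $f(x)\to\infty$ as $x\to0$, while $g_\Delta-f$ is bounded near $0$. Thus $\log(g_\Delta/f)\to0$ at the origin, and \eqref{U} gives $U(iu)\to1$ as $u\to0$. Again $w_t(0+)=1$, and the first part of the proof applies. The reverse inequality is $\rho_\Delta(t)\leq\rho_0(t)=\kappa$ for lags $t\geq t_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plateau}]
The formula for $I_\Delta$ follows from \eqref{abs} and property 4 of Proposition \ref{profile}.

For $\rho_\Delta$, the error $O(1/t)$ of Theorem \ref{main} is too large, so we compare kernels. On $[b/4,b/2]$ we have $Q(iu)\geq1$, and $U(iu)\geq1/C$ by Lemma \ref{compare}. Hence, for $s>1$,
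\[
m(s-1)-m(s)\geq m(s)-m(s+1)\geq e^{-bs/2}/C .
\]
By \eqref{point}, if $t_0$ is large enough, then for all $s\geq t_0$
\[
0\leq\kappa\,m(s+1)\leq\kappa\,m(s)+\varsigma e(s)\leq\kappa\,m(s-1).
\]
The third expression, at $s=t+x+x'$, is the kernel of $\varsigma R_t$. Pointwise order of nonnegative kernels implies order of the norms. So Lemma \ref{rep} gives
\begin{equation}\label{sandwich}
\kappa\|\K[w_{t+1}]\|\leq\rho_\Delta(t)\leq\kappa\|\K[w_{t-1}]\| .
\end{equation}

Write $\tau=\tau_\Delta$ and enlarge $t_0$ once more. By \eqref{ww} and \eqref{Vb}, for all real $t\geq t_0-1$,
\begin{align*}
w_t(y)&\leq e^{-ty/2}\min(1,(\tau y)^\nu),&&y>0,\\
w_t(y)&\geq1-Cty-C(\tau y)^{-\delta},&&0<y<y(b).
\end{align*}
Let $L=\log(\tau/t)$ be large and put $\ell=L^{3/\delta}$. Let $\chi_-$ and $\chi_+$ be the indicators of $[\ell/\tau,1/(t\ell)]$ and $[1/(\tau\ell),\ell/t]$. The two bounds give
\[
(1-CL^{-3})\chi_-\leq w_t\leq\chi_++CL^{-3}.
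\]
The logarithmic lengths of the two intervals are $L\mp2\log\ell\sim L$. By part 2 of Lemma \ref{carleman},
\[
\|\K[w_t]\|=1-\frac{\pi^4+o(1)}{2L^2},
\]
uniformly as $L\to\infty$. Replacing $t$ by $t\pm1$ changes $L$ by $O(1)$, so \eqref{sandwich} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixed}]
Let $\nu>0$. By \eqref{l1} and property 2 of Proposition \ref{profile}, $t^\nu r^\Delta(t)\to a_\Delta\theta$ in $\ell^1$. This gives the formula for $\rho_\Delta$, and Proposition \ref{alpha} gives the one for $\alpha_\Delta$. The formula for $\beta_\Delta$ follows from the Lipschitz bound and the limit in Lemma \ref{gauss}. Since $r_1^\Delta(t)\to0$, we have $I_\Delta(t)\sim\frac12\sum_nr_n^\Delta(t)^2$, and property 3 gives the constant.

For $\nu>0$, the three series thus converge exactly when $\nu>1$, that is, when $p\geq2$. For $\nu<0$ they diverge by Theorem \ref{cont}.
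\end{proof}

\begin{proof}[Proof of Corollary \ref{small}]
The first assertion follows from $\rho_\Delta\leq\rho_0$ and Theorem \ref{cont}. For the second, fix $s>0$. By \eqref{tauas}, $\tau_\Delta\to\infty$ as $\Delta\to0$. Theorem \ref{main} and the continuity of $\mu_1$ give
\[
\rho_\Delta\bigl(\Delta\lceil s\tau_\Delta/\Delta\rceil\bigr)\to\kappa\mu_1(s).
\]
Apply this with $s$ on either side of $\mu_1^{-1}(\varepsilon/\kappa)$, and use that $\rho_\Delta$ is nonincreasing and $\mu_1$ is strictly decreasing.
\end{proof}

\section{Conclusions}

For $H\neq1/2$ and $p\geq2$, the short memory of a sampled FOU$(p)$ process extends from covariances to all square integrable functions of the past and of the future. Its $\rho$-, $\alpha$- and $\beta$-mixing coefficients are summable, and we have found their exact asymptotics. This decay is produced by sampling, which fills the zero of the spectral density at the origin. In continuous time no number of iterations brings the maximal correlation below $|\cos\pi H|$, and that value is reached at a lag comparable to $\sum_j1/\lambda_j$. When $2p-1-2H>0$, a single family of operators, depending only on this number, describes the passage between the two behaviours, uniformly over bounded sampling steps.

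\section{References}

\begin{enumerate}
\item Arratia, A., Caba\~na, A. \& Caba\~na, E. ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT} 40(2), 267-302, 2016.

\item Borell, C. ``Geometric bounds on the Ornstein-Uhlenbeck velocity process'', \textit{Z. Wahrsch. Verw. Gebiete} 70, 1-13, 1985.

\item de Bruijn, N. G. \& Wilf, H. S. ``On Hilbert's inequality in $n$ dimensions'', \textit{Bull. Amer. Math. Soc.} 68, 70-73, 1962.

\item Cheridito, P., Kawaguchi, H. \& Maejima, M. ``Fractional Ornstein-Uhlenbeck processes'', \textit{Electronic Journal of Probability} 8(3), 1-14, 2003.

\item Ibragimov, I. A. \& Rozanov, Y. A. ``Gaussian Random Processes'', Springer, 1978.

\item Kac, M. ``Toeplitz matrices, translation kernels and a related problem in probability theory'', \textit{Duke Math. J.} 21, 501-509, 1954.

\item Kalemkerian, J. ``Fractional iterated Ornstein-Uhlenbeck Processes'', arXiv:1709.07143, 2017.

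\item Kalemkerian, J. ``Modelling and parameter estimation for discretely observed fractional iterated Ornstein-Uhlenbeck processes'', arXiv:2004.10369, 2020.

\item Kalemkerian, J. \& Le\'on, J. R. ``Fractional iterated Ornstein-Uhlenbeck Processes'', \textit{ALEA} 16, 1105-1128, 2019.

\item Kolmogorov, A. N. \& Rozanov, Y. A. ``On strong mixing conditions for stationary Gaussian processes'', \textit{Theory Probab. Appl.} 5, 204-208, 1960.

\item Mirsky, L. ``Symmetric gauge functions and unitarily invariant norms'', \textit{Quart. J. Math.} 11, 50-59, 1960.

\item Mossel, E. \& Neeman, J. ``Robust optimality of Gaussian noise stability'', \textit{J. Eur. Math. Soc.} 17, 433-482, 2015.

\item Norros, I. \& Saksman, E. ``Local independence of fractional Brownian motion'', \textit{Stochastic Process. Appl.} 119, 3155-3172, 2009.

\item Peller, V. V. ``Hankel Operators and Their Applications'', Springer, 2003.

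\item Power, S. C. ``The essential spectrum of a Hankel operator with piecewise continuous symbol'', \textit{Michigan Math. J.} 25, 117-121, 1978.

\item Widom, H. ``Hankel matrices'', \textit{Trans. Amer. Math. Soc.} 121, 1-35, 1966.
\end{enumerate}

\end{document}
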